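# Privacy Composition for Wasserstein Moving-Horizon Estimation: Horizon-Free Guarantees for Each Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy-regularized Wasserstein moving-horizon estimator ($W_2$-MHE) of Krishnan and Martínez updates a probability measure by a nonlinear proximal step, to which the composition theorems of differential privacy do not apply. We show that its privacy loss composes nonetheless. On a compact state space, and for arbitrary Borel dynamics, each step increases the Rényi divergence between two runs by at most a term quadratic in the difference of their costs. For convex domains and $l$-smooth costs whose gradients are Lipschitz in the measurements, we deduce that each estimate is $\epsilon$-differentially private under Euclidean adjacency. The value of $\epsilon$ is proportional to the adjacency radius, and depends on the elapsed time, the dynamics and the dimension in no other way than through $l$ and the diameter of the state space. As the entropy weight $\tau$ tends to zero, the worst-case sensitivity over this class has order $\tau^{-1}$ for step sizes $\eta<1/l$ and order $\tau^{-3/2}$ for $\eta\ge 1/l$.

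## 1 Introduction

A moving-horizon estimator keeps only the last few measurements in its cost, but older measurements survive in its prior. A published estimate can therefore disclose information about the whole measurement record. Krishnan and Martínez [1] formulated moving-horizon estimation in the space of probability measures and added an entropy term to obtain differential privacy [2]. Their $W_2$-MHE alternates a pushforward by the dynamics with a step of the Jordan–Kinderlehrer–Otto (JKO) scheme [3]. We ask how privacy loss accumulates inside this recursion.

Theorem 5 of [1] bounds the max-divergence between the estimates at time $T$ for two $\delta$-adjacent records. The bound contains the factor $c_f^{2T}q(\delta)$, where $c_f$ is the Lipschitz constant of the dynamics. The function $q$ measures the uniform distance between two optimal transport maps and is not estimated there. The bound $q\le1$ is always available, but does not vanish with $\delta$. Theorem 6 of [1] treats the Markov chain obtained by restarting every step from a point mass. Since the proximal step is nonlinear in its prior, the marginals of that chain differ in general from the $W_2$-MHE estimates.

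For Markov mechanisms, accumulation is well understood, because Rényi divergence bounds add under composition [4, 5]. The cost of one draw from a Gibbs measure is quadratic in the oscillation of the perturbation of its potential [6]. For strongly convex potentials, it is quadratic in the Lipschitz constant of the perturbation [7]. Time-uniform guarantees are known for noisy gradient methods with convex losses [8], and for the spherical Hellinger–Kantorovich flow, where a reaction term supplies damping [9]. None of these results covers the JKO step. The optimal transport plan does provide a Markov kernel from the prior to the estimate, but its support moves with the data, so its privacy loss is typically infinite.

For a fixed energy, Jacobs, Kim and Tong [10] proved that the JKO step is nonexpansive in $L^1$ and preserves order; see also Léger and Sylvestre [11]. These are the closest results to ours. Other recent work concerns Wasserstein contraction [12], convergence to equilibrium [13], and integral stability bounds for transport potentials [14, 15]. Nonexpansiveness allows one to add the effects of successive perturbations by the triangle inequality. If a perturbation of Euclidean size $\delta$ is spread over $T$ steps, that sum has order $\delta\sqrt T$. Removing the horizon this way requires the effects to add in square.

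*Contributions:* We prove a Rényi composition theorem for JKO steps with different priors and different potentials (Theorem 1). Its constants are those of a single Gibbs draw. One part needs no convexity. The other assumes strong convexity and a convex domain, and is independent of the diameter. On convex domains, we then show that the last step turns Rényi bounds into a pointwise bound on the likelihood ratio. This gives horizon-free pure privacy for each estimate (Theorem 3). Examples show that the strongly convex composition constant is optimal at every horizon (Theorem 4), and that the worst-case sensitivity changes order exactly at $\eta l=1$ (Theorem 5). The guarantees concern one released sample, or finitely many. For an entire released trajectory, no horizon-free pure guarantee is possible in general (Remark 1).

*Paper organization:* Section 2 fixes notation, and Section 3 describes the estimator. Section 4 proves the composition theorem. Section 5 derives the privacy guarantees, Section 6 establishes their tightness, and Section 7 concludes.

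## 2 Notation and preliminaries

Let $\mathbb X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $R$. We write $\|\cdot\|$ for the Euclidean norm, also on sequences, and $\mathcal P(K)$ for the probability measures on $K$. For $\alpha\in\mathbb R$, a function $H$ is *$\alpha$-convex* if $H-\frac\alpha2\|\cdot\|^2$ is convex. We set $\alpha_-=\max\{-\alpha,0\}$.

The Rényi divergence of order $t\in(1,\infty)$ is
$$D_t(\tilde\mu\|\mu)=\frac1{t-1}\log\int\Big(\frac{d\tilde\mu}{d\mu}\Big)^t d\mu$$
if $\tilde\mu\ll\mu$, and $+\infty$ otherwise. Its limit as $t\to\infty$ is $D_\infty(\tilde\mu\|\mu)=\log\operatorname{ess\,sup}d\tilde\mu/d\mu$. The max-divergence
$$D_{\max}(\mu,\tilde\mu)=\max\{D_\infty(\tilde\mu\|\mu),D_\infty(\mu\|\tilde\mu)\}$$
satisfies the triangle inequality.

We use three standard properties of $D_t$, for $1<t\le\infty$ [16]. It is additive over products. It is jointly lower semicontinuous under weak convergence. It does not increase when one Markov kernel is applied to both arguments (data processing).

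**Definition 1 (Differential privacy).** A map $\mathbf y\mapsto\mu[\mathbf y]$ is *$\epsilon$-differentially private* for the adjacency radius $\delta$ if $D_{\max}(\mu[\mathbf y],\mu[\tilde{\mathbf y}])\le\epsilon$ whenever $\|\mathbf y-\tilde{\mathbf y}\|\le\delta$.

This is the definition in [1]. It protects the release of one sample from $\mu[\mathbf y]$.

**Lemma 1 (Prékopa–Leindler inequality [17]).** *Let $0<\lambda<1$, and let $p,q,r\ge0$ be integrable on $\mathbb R^d$. If $r((1-\lambda)x+\lambda z)\ge p(x)^{1-\lambda}q(z)^\lambda$ for all $x,z$, then $\int r\ge(\int p)^{1-\lambda}(\int q)^\lambda$.*

## 3 The regularized $W_2$-Moving-Horizon Estimator

### 3.1 Formulation

Fix $\tau>0$. Let $K\subseteq\mathbb X$ be compact with positive volume, and let $V$ be continuous on $\mathbb X$. For $\nu\in\mathcal P(\mathbb X)$, define
$$\mathcal J_V^K\nu=\arg\min_{\mu\in\mathcal P(K)}\Big[\frac12W_2^2(\mu,\nu)+\int V\,d\mu+\tau\int_K\rho\log\rho\,dx\Big].\tag{1}$$
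Here $\rho$ is the density of $\mu$, and the objective is $+\infty$ if $\mu$ has none. We write $H_V=\frac12\|\cdot\|^2+V$.

Let $f:\mathbb X\to\mathbb X$ be Borel. Let $G_k$ be the estimation cost at time $k$, determined by the measurement window $\mathbf y_{k+1:k+N}$. The estimator with step size $\eta>0$ is
$$\mu_k=\mathcal J^{K_k}_{V_k}(f_\#\mu_{k-1}),\qquad V_k=\eta G_k.\tag{2}$$
The measure $\mu_0$ and the compact sets $K_k\subseteq\mathbb X$, of positive volume, do not depend on the data.

This is the regularized $W_2$-MHE of [1, Section 7.1] with constant parameter $s=1/(1+\tau)$. We take the sign of the entropy from the optimality conditions given there. The choice in [1] is $K_k=f^k(K_0)$, and another natural choice is $K_k=\mathbb X$. A tilde marks objects computed from a second record $\tilde{\mathbf y}$.

**Assumption 1 (Moving-horizon cost).** For every record and every $k$, the gradient of $G_k$ is $l$-Lipschitz on $\mathbb X$. For every pair of records,
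$$\sup_{\mathbb X}\|\nabla(G_k-\tilde G_k)\|\le l\,\|\mathbf y_{k+1:k+N}-\tilde{\mathbf y}_{k+1:k+N}\|.$$

These are items 1 and 4 of Assumption 5 in [1], with item 4 required for every $\delta$. Under Assumption 1, each $H_{V_k}$ is $\alpha$-convex with $\alpha=1-\eta l$. A larger $\alpha$ may be used when available, for example $\alpha=1$ for convex costs.

Let $L_k$ be the Lipschitz constant of $V_k-\tilde V_k$. Each measurement lies in at most $N$ windows, so Assumption 1 gives, for every $T$,
$$\Lambda_T:=\Big(\sum_{k=1}^TL_k^2\Big)^{1/2}\le\eta l\sqrt N\,\|\mathbf y-\tilde{\mathbf y}\|.\tag{3}$$

### 3.2 Finitely supported priors

The next lemma is a standard instance of semi-discrete transport duality. Where a Markov update would form a sum of Gibbs densities, the proximal step forms their maximum.

**Lemma 2 (Structure of the update).** *The minimizer in (1) exists, is unique, and is weakly continuous in $\nu$. Suppose that $\nu=\sum_{i=1}^n\nu_i\delta_{\xi_i}$, with distinct $\xi_i$ and all $\nu_i>0$. Then there is $w\in\mathbb R^n$ such that the minimizer has density*
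$$\rho=\max_i g_i,\qquad g_i(x)=\exp\Big(w_i+\frac{\langle\xi_i,x\rangle-H_V(x)}\tau\Big),\tag{4}$$
*on $K$. The cells $C_i=\{x\in K:g_i(x)=\rho(x)\}$ overlap in null sets and satisfy $\int_{C_i}g_i=\nu_i$.*

*Proof.* The objective is weakly lower semicontinuous on the compact set $\mathcal P(K)$, and strictly convex where finite. Hence it has a unique minimizer. If $\nu^{(j)}\to\nu$ weakly, then $W_2^2(\cdot,\nu^{(j)})\to W_2^2(\cdot,\nu)$ uniformly, so the minimizers converge weakly.

For finitely supported $\nu$, consider $\Psi(w)=\sum_i\nu_iw_i-\int_K\max_ig_i$. The integral is at least a positive constant times $e^{\max_iw_i}$, so $\Psi\to-\infty$ as $\|w\|\to\infty$. Two distinct cells meet inside a hyperplane. Thus $\Psi$ is differentiable, and at a maximizer $\int_{C_i}g_i=\nu_i$ for all $i$. In particular, $\int_K\rho=1$.

To verify optimality, note that
$$\tfrac12\|x-\xi_i\|^2+V(x)=-\tau\log g_i(x)+\tau w_i+\tfrac12\|\xi_i\|^2.$$
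Since $g_i\le\rho$, the objective at any density $r$ is at least
$$\tau\int r\log(r/\rho)+\sum_i\nu_i\big(\tau w_i+\tfrac12\|\xi_i\|^2\big).$$
This is smallest at $r=\rho$, where it is attained by transporting $C_i$ to $\xi_i$. ∎

**Lemma 3 (Reduction to finite support).** *Fix $K,V,\tilde V$, orders $t,t'\in(1,\infty]$, and $c\in\mathbb R$. Suppose that*
$$D_{t'}(\mathcal J^K_{\tilde V}\tilde\nu\,\|\,\mathcal J^K_V\nu)\le D_t(\tilde\nu\|\nu)+c$$
*whenever $\nu$ and $\tilde\nu$ have the same finite support. Then this inequality holds for all $\nu,\tilde\nu\in\mathcal P(\mathbb X)$.*

*Proof.* Choose a finite $1/j$-net of $\mathbb X$. Apply to both priors the kernel that rounds to a nearest net point with probability $1-1/j$, and otherwise returns a uniform net point. The resulting measures have the same finite support, converge weakly to $\nu,\tilde\nu$, and have no larger divergence. Conclude by Lemma 2 and lower semicontinuity. ∎

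## 4 Composition of proximal steps

Throughout this section, $\mu=\mathcal J^K_V\nu$ and $\tilde\mu=\mathcal J^K_{\tilde V}\tilde\nu$.

**Theorem 1 (One-step composition).** *Let $1<t<\infty$ and $\nu,\tilde\nu\in\mathcal P(\mathbb X)$.*

*(i) If $\max_K(V-\tilde V)-\min_K(V-\tilde V)\le\tau\omega$, then*
$$D_t(\tilde\mu\|\mu)\le D_t(\tilde\nu\|\nu)+\frac{t\,\omega^2}8.$$

*(ii) If $K$ is convex, $H_{\tilde V}$ is $\alpha$-convex with $\alpha>0$, and $V-\tilde V$ is $L$-Lipschitz, then*
$$D_t(\tilde\mu\|\mu)\le D_t(\tilde\nu\|\nu)+\frac{t\,L^2}{2\alpha\tau}.$$

When $\nu=\tilde\nu$ is a point mass, these are the known bounds for one Gibbs draw [6, 7]. When $V=\tilde V$, they express a data-processing property closely related to the $L^1$ contraction of [10].

By Lemma 3, we may assume in the proofs that both priors have support $\{\xi_1,\dots,\xi_n\}$. With the notation of Lemma 2, put
$$U_i=\tilde w_i-w_i,\qquad b=\frac{V-\tilde V}\tau,\qquad\text{so that}\qquad\tilde g_i=e^{U_i+b}g_i.\tag{5}$$
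The numbers $U_i$ depend on both priors and both potentials. The proofs avoid estimating them.

### 4.1 Composition without convexity

We combine the monotonicity of transport cells, which also underlies [10], with Hoeffding's argument, as in [6].

*Proof of Theorem 1(i).* It suffices to treat $\omega>0$. Adding a constant to $\tilde V$ does not change $\tilde\mu$, so assume $0\le b\le\omega$ on $K$.

For $u\in\mathbb R$, let $\chi_u(r)=A(u)r-B(u)$ be the affine function that agrees with $r^t$ at $r=e^u$ and $r=e^{u+\omega}$. Explicitly,
$$A(u)=A_0e^{(t-1)u},\qquad B(u)=(A_0-1)e^{tu},\qquad A_0=\frac{e^{t\omega}-1}{e^\omega-1}>1.$$
Both $A$ and $B$ are increasing. We claim that
$$\chi_u(r)\le e^{t(t-1)\omega^2/8}\,r^t\qquad\text{for all }u\in\mathbb R,\ r>0.\tag{6}$$

Outside $[e^u,e^{u+\omega}]$, convexity gives $\chi_u(r)\le r^t$. Inside this interval, there is a random variable $Z\in\{u,u+\omega\}$ with $r=\mathbb Ee^Z$ and $\chi_u(r)=\mathbb Ee^{tZ}$. The second derivative of $\psi(\theta)=\log\mathbb Ee^{\theta Z}$ is a variance of a variable with range $\omega$, so it is at most $\omega^2/4$. Thus $\psi(\theta)-\theta^2\omega^2/8$ is concave and vanishes at zero. It follows that $\psi(t)\le t\psi(1)+t(t-1)\omega^2/8$, which is (6).

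Now set $u(x)=\log(\tilde\rho/\rho)(x)-b(x)$. On $C_i$ we have $\rho=g_i$ and $\tilde\rho\ge\tilde g_i$. On $\tilde C_i$ we have $\tilde\rho=\tilde g_i$ and $\rho\ge g_i$. By (5),
$$u\ge U_i\ \text{ on }C_i,\qquad u\le U_i\ \text{ on }\tilde C_i.$$
The ratio $\tilde\rho/\rho$ lies in $[e^u,e^{u+\omega}]$, where $r^t\le\chi_u(r)$. Therefore
$$\begin{aligned}
\int_K\tilde\rho^{\,t}\rho^{1-t}
&\le\int_KA(u)\tilde\rho-\int_KB(u)\rho\\
&\le\sum_i\big(A(U_i)\tilde\nu_i-B(U_i)\nu_i\big)
=\sum_i\nu_i\,\chi_{U_i}(\tilde\nu_i/\nu_i).
\end{aligned}$$
In the second line, the first integral was split over the cells $\tilde C_i$ and the second over the cells $C_i$. Apply (6) and take logarithms. ∎

### 4.2 Composition on convex domains

For the second part we introduce a third family of cells, obtained by extrapolating from $w$ beyond $\tilde w$. The Minkowski inclusion between transport cells used below is known; see [18, 19].

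**Lemma 4 (Extrapolation inequality).** *Let $K$ be convex, let $H_{\tilde V}$ be $\alpha$-convex for some $\alpha\in\mathbb R$, and let $V-\tilde V$ be $L$-Lipschitz. For $1<t<\infty$, set*
$$\gamma_t=\frac1\tau\max_{0\le r\le R}\Big(Lr-\frac{\alpha r^2}{2t}\Big).$$
*If $\nu$ and $\tilde\nu$ have the same finite support, then*
$$\frac1{t-1}\log\int_K\max_i\big(\tilde g_i^{\,t}g_i^{1-t}\big)\le D_t(\tilde\nu\|\nu)+\gamma_t.\tag{7}$$

*Proof.* Put $\lambda=1/t$ and $\hat g_i=\tilde g_i^{\,t}g_i^{1-t}$. Let $\hat C_i\subseteq K$ be the set where $\hat g_i=\max_j\hat g_j$. The cell $C_i$ is defined within $K$ by
$$\tau(w_i-w_j)+\langle\xi_i-\xi_j,x\rangle\ge0\qquad\text{for all }j.$$
The cells $\tilde C_i$ and $\hat C_i$ are defined by the same inequalities with $\tilde w$ and $\hat w=t\tilde w+(1-t)w$ in place of $w$. Since $\tilde w=(1-\lambda)w+\lambda\hat w$ and $K$ is convex,
$$(1-\lambda)C_i+\lambda\hat C_i\subseteq\tilde C_i.$$

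Take $x\in C_i$ and $z\in\hat C_i$. Write $x_\lambda=(1-\lambda)x+\lambda z$ and $r=\|x-z\|$. By $\alpha$-convexity,
$$\log\tilde g_i(x_\lambda)\ge(1-\lambda)\log\tilde g_i(x)+\lambda\log\tilde g_i(z)+\frac{\alpha\lambda(1-\lambda)r^2}{2\tau}.$$
By (5),
$$\log\tilde g_i(x)=\log g_i(x)+U_i+b(x),\qquad\log\tilde g_i(z)=\log\hat g_i(z)-(t-1)(U_i+b(z)).$$
Because $\lambda(t-1)=1-\lambda$, the terms in $U_i$ cancel on substitution. Using $b(x)-b(z)\ge-Lr/\tau$, we obtain
$$\tilde g_i(x_\lambda)\ge e^{-(1-\lambda)\gamma_t}\,g_i(x)^{1-\lambda}\hat g_i(z)^\lambda.$$
Apply Lemma 1 to the three functions, each restricted to its own cell:
$$\tilde\nu_i\ge e^{-(1-\lambda)\gamma_t}\,\nu_i^{1-\lambda}\Big(\int_{\hat C_i}\hat g_i\Big)^\lambda.$$
Equivalently, $\int_{\hat C_i}\hat g_i\le e^{(t-1)\gamma_t}\tilde\nu_i^{\,t}\nu_i^{1-t}$. Summing over $i$ gives (7). ∎

*Proof of Theorem 1(ii).* On $\tilde C_i$ we have $\tilde\rho^{\,t}\rho^{1-t}\le\tilde g_i^{\,t}g_i^{1-t}$. Hence $D_t(\tilde\mu\|\mu)$ is at most the left side of (7). For $\alpha>0$, maximizing over all $r\ge0$ gives $\gamma_t\le tL^2/(2\alpha\tau)$. ∎

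### 4.3 Pointwise bounds

The maximum in (7) dominates each of its terms on the whole domain, however small the corresponding cell is. As in the Alexandrov–Bakelman–Pucci method, this lets an integral estimate control a single point.

**Lemma 5 (From finite to infinite order).** *Let $K,V,\tilde V$ and $\gamma_t$ be as in Lemma 4. For all $\nu,\tilde\nu\in\mathcal P(\mathbb X)$,*
$$D_\infty(\tilde\mu\|\mu)\le D_t(\tilde\nu\|\nu)+\gamma_t+\frac{LR}\tau+\frac{R^2}{\tau(t-1)}.$$

*Proof.* By Lemma 3, assume a common finite support. Fix $x_0\in K$, choose $i$ with $x_0\in\tilde C_i$, and put $\ell=\log(\tilde\rho/\rho)(x_0)$. For every $x\in K$,
$$\ell\le U_i+b(x_0)\le U_i+b(x)+LR/\tau.$$
Since $\tilde g_j(x_0)\le\tilde g_i(x_0)$ for all $j$, we also have
$$\log\frac{\tilde g_j(x)}{\tilde g_i(x)}\le\frac{\langle\xi_j-\xi_i,x-x_0\rangle}\tau\le\frac{R^2}\tau.$$
Thus $\tilde g_i\ge e^{-R^2/\tau}\tilde\rho$ on $K$, and
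$$\tilde g_i^{\,t}g_i^{1-t}=\tilde g_i\,e^{(t-1)(U_i+b)}\ge e^{-R^2/\tau}\,e^{(t-1)(\ell-LR/\tau)}\,\tilde\rho.$$
Integrate over $K$ and apply (7). ∎

## 5 Differential privacy

Consider two runs of (2) from the same $\mu_0$. The next two theorems hold for arbitrary Lipschitz potentials $V_k,\tilde V_k$, with $\Lambda_T$ defined as in (3).

### 5.1 Sensitivity of the estimates

**Theorem 2 (Rényi sensitivity of $W_2$-MHE).** *For every $T\ge1$ and $1<t<\infty$,*
$$D_t(\tilde\mu_T\|\mu_T)\le\frac{t\,R^2\Lambda_T^2}{8\tau^2}.\tag{8}$$
*If all $K_k$ are convex and all $H_{\tilde V_k}$ are $\alpha$-convex with $\alpha>0$, then also*
$$D_t(\tilde\mu_T\|\mu_T)\le\frac{t\,\Lambda_T^2}{2\alpha\tau}.\tag{9}$$

*Proof.* Pushforward by $f$ does not increase $D_t$. Apply Theorem 1 at each step, taking $\omega=RL_k/\tau$ in part (i), and sum. ∎

**Theorem 3 (Max-divergence sensitivity of $W_2$-MHE).** *Suppose that all $H_{V_k}$ and $H_{\tilde V_k}$ are $\alpha$-convex.*

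*(i) If $\alpha>0$ and $K_1,\dots,K_T$ are convex, then*
$$D_{\max}(\mu_T,\tilde\mu_T)\le\Big(1+\sqrt{\frac2\alpha}\Big)\frac{R\Lambda_T}\tau.$$

*(ii) For any $\alpha\in\mathbb R$, if $K_T$ is convex, then*
$$D_{\max}(\mu_T,\tilde\mu_T)\le\Big(2+\frac R2\sqrt{\frac{2+\alpha_-}\tau}\Big)\frac{R\Lambda_T}\tau.$$

*Proof.* Write $E=R\Lambda_T/\tau$. For (i), use (9) up to time $T-1$, data processing for $f$, and Lemma 5 at time $T$. Since $\gamma_t\le tL_T^2/(2\alpha\tau)$,
$$D_\infty(\tilde\mu_T\|\mu_T)\le\inf_{t>1}\Big[\frac{t\Lambda_T^2}{2\alpha\tau}+E+\frac{R^2}{\tau(t-1)}\Big]=\Big(1+\sqrt{\frac2\alpha}\Big)E+\frac{\Lambda_T^2}{2\alpha\tau}.$$
For (ii), use (8) instead, together with $\gamma_t\le E+\alpha_-R^2/(2\tau(t-1))$:
$$D_\infty(\tilde\mu_T\|\mu_T)\le\inf_{t>1}\Big[\frac{tE^2}8+2E+\frac{(2+\alpha_-)R^2}{2\tau(t-1)}\Big]=\Big(2+\frac R2\sqrt{\frac{2+\alpha_-}\tau}\Big)E+\frac{E^2}8.$$
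Exchanging the runs gives the same bounds for $D_{\max}$.

It remains to remove the quadratic terms. For $j=0,\dots,n$, run the estimator with potentials $V_k+\frac jn(\tilde V_k-V_k)$. These satisfy the same convexity hypothesis, and consecutive runs have $\Lambda_T/n$ in place of $\Lambda_T$. Add the $n$ bounds by the triangle inequality. The linear terms sum to the asserted bounds, and the quadratic terms sum to $O(1/n)$. Let $n\to\infty$. ∎

**Corollary 1 (Differentially private $W_2$-MHE).** *Let Assumption 1 hold and let all $K_k$ be convex. Suppose that all $H_{V_k}$ are $\alpha$-convex for every record, with $\alpha>0$; if $\eta l<1$, one may take $\alpha=1-\eta l$. Then $\mathbf y\mapsto\mu_T$ is $\epsilon$-differentially private for every $T$, provided that*
$$s=\frac1{1+\tau}\le\frac{\epsilon}{\epsilon+(1+\sqrt{2/\alpha})\,\eta l\sqrt N\,R\,\delta}.\tag{10}$$
*The release of $m$ independent samples, from estimates at any prescribed times, is $m\epsilon$-differentially private.*

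*Proof.* Combine (3) with Theorem 3(i), and use additivity over products. ∎

**Remark 1 (Entire trajectories).** A standard information argument shows that no choice of coupling gives horizon-free pure privacy for whole trajectories in general. Take $\mathbb X=K_k=[-1,1]$, $f\equiv0$ and $G_k(x)=\frac12(x-y_{k+1})^2$. Let $\sigma[\mathbf y]$ be any $\epsilon$-differentially private law of $(z_1,\dots,z_T)$ with marginals $\mu_k$.

Draw the $T$ measurements as independent uniform signs. Each $z_k$ has the sign of $y_{k+1}$ with a fixed probability above $1/2$. The mutual information between the measurements and the samples is therefore at least $cT$, with $c=c(\eta,\tau)>0$. It is also at most $\max_{\mathbf y}D_\infty(\sigma[\mathbf y]\|\sigma[0])\le\epsilon\lceil\sqrt T/\delta\rceil$. Hence $\epsilon$ must grow at least like $\sqrt T$.

### 5.2 Accuracy

Condition (10) allows $\tau$ to be proportional to $\delta/\epsilon$. The following elementary estimate shows that the long-run mean squared error is then $O(\delta/\epsilon)$ for noiseless data and sufficiently convex costs.

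**Lemma 6 (Tracking error).** *Let $K_k=\mathbb X$, let $f$ be $c_f$-Lipschitz, and let each $H_{V_k}$ be $C^1$ and $\alpha$-convex with $\alpha>c_f$. If $x_k=f(x_{k-1})$ and $\nabla V_k(x_k)=0$ for all $k$, then*
$$\limsup_{k\to\infty}\int\|x-x_k\|^2d\mu_k\le\frac{\tau d}{\alpha-c_f}.$$

*Proof.* For a finitely supported prior, (4) gives $\tau\nabla\log\rho=\xi_i-\nabla H_{V_k}$ almost everywhere on $C_i$. The divergence theorem and convexity of $\mathbb X$ give $\int\langle x-x_k,\nabla\rho\rangle\,dx\ge-d$. Since $\nabla H_{V_k}(x_k)=x_k$,
$$\alpha\int\|x-x_k\|^2\rho\le\sum_i\int_{C_i}\langle x-x_k,\xi_i-x_k\rangle\rho+\tau d.$$
Let $r_k$ and $\bar r_k$ be the root mean squared distances to $x_k$ under the update and the prior. Cauchy–Schwarz yields $\alpha r_k^2\le r_k\bar r_k+\tau d$, and Lemma 2 extends this to all priors. As $\bar r_k\le c_fr_{k-1}$, we get $(\alpha-c_f/2)r_k^2\le(c_f/2)r_{k-1}^2+\tau d$. Iterating proves the claim. ∎

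## 6 Tightness of the bounds

The examples below are one-dimensional and satisfy the hypotheses of our upper bounds. We do not impose on them the observability and stability assumptions of [1].

### 6.1 The composition constant

**Theorem 4 (Optimality at every horizon).** *Fix $\alpha,\tau>0$, $t>1$, $T\ge1$ and $L_1,\dots,L_T\ge0$. Let $V_k(x)=(\alpha-1)x^2/2$ and $\tilde V_k(x)=V_k(x)-L_kx$. The supremum of $D_t(\tilde\mu_T\|\mu_T)$ over compact intervals $\mathbb X=K_k$, Borel maps $f$ and initial measures $\mu_0$ equals $t\Lambda_T^2/(2\alpha\tau)$.*

*Proof.* The upper bound is (9). For the lower bound we construct dynamics that record their history.

Let $Q$ label the intervals of a finite partition of $\mathbb R$. Number the words $v$ of length at most $T$ in these labels by $j(v)=1,\dots,n$. For large $M$, put
$$\xi_v=Mj(v),\qquad\mathbb X=[0,(n+1)M\max\{1,1/\alpha\}].$$
Given $x$, choose $v$ with $\xi_v/\alpha$ nearest to $x$, breaking ties by $j$. If $v$ has length less than $T$, let $f(x)=\xi_{v'}$, where $v'$ is $v$ followed by the label $Q(x-\xi_v/\alpha)$. Otherwise let $f(x)=\xi_\emptyset$. Take $\mu_0$ to be the point mass at $\xi_v/\alpha$ for a word $v$ of length $T$, so that $f_\#\mu_0=\delta_{\xi_\emptyset}$.

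The update of $\delta_{\xi_v}$ is the Gaussian $\mathcal N(\xi_v/\alpha,\tau/\alpha)$ conditioned on $\mathbb X$. Call its density $\phi_v$. By Lemma 2, the update of $\sum_v\nu_v\delta_{\xi_v}$ has density $\max_vc_v\phi_v$, with $\nu_v\le c_v\le1$. Moreover,
$$0\le\sum_vc_v\phi_v-\max_vc_v\phi_v\le\sum_{v\ne v'}\min\{\phi_v,\phi_{v'}\}.$$
The integral $e_M$ of the right side tends to zero as $M\to\infty$. Integrating gives $\sum_v(c_v-\nu_v)\le e_M$. Thus the update is within $2e_M$ in $L^1$ of the mixture $\sum_v\nu_v\phi_v$. The same holds in the second run, with means shifted by $L_k/\alpha$.

By induction, the law of the word encoded by $f_\#\mu_T$ converges to that of $(Q(Z_1),\dots,Q(Z_T))$, with independent $Z_k\sim\mathcal N(0,\tau/\alpha)$. In the second run, $Z_k$ is replaced by $Z_k+L_k/\alpha$. Let $M\to\infty$, and then refine the partition. Data processing and lower semicontinuity bound the supremum from below by
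$$\sum_{k=1}^TD_t\big(\mathcal N(L_k/\alpha,\tau/\alpha)\,\|\,\mathcal N(0,\tau/\alpha)\big)=\frac{t\Lambda_T^2}{2\alpha\tau}.\qquad∎$$

### 6.2 The step-size threshold

In [1], the condition $\eta<1/l$ ensures that the sample update has a unique solution. It also separates two regimes of privacy. Normalize $\mathbb X=K_k=[-1,1]$ and $l=N=1$. Let $S_\eta(\tau)$ be the supremum of
$$\frac{D_{\max}(\mu_T,\tilde\mu_T)}{\|\mathbf y-\tilde{\mathbf y}\|}$$
over all horizons, Borel dynamics, initial measures, costs satisfying Assumption 1, and pairs of distinct records.

**Theorem 5 (Threshold for the sensitivity).** *For fixed $\eta>0$, as $\tau\to0$,*
$$S_\eta(\tau)=\begin{cases}\Theta(\tau^{-1}),&\eta<1,\\ \Theta(\tau^{-3/2}),&\eta\ge1.\end{cases}$$

*Proof.* The upper bounds follow from (3) and Theorem 3 with $\alpha=1-\eta$.

For the first lower bound, take $T=1$, $f\equiv0$ and $G_1(x)=-y_2x$. The density is proportional to $\exp((\eta y_2x-x^2/2)/\tau)$ and has mean zero when $y_2=0$. At that value, the derivative of $\log\rho_1(1)$ with respect to $y_2$ is $\eta/\tau$. Hence $S_\eta(\tau)\ge\eta/\tau$.

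Now let $\eta\ge1$, and take
$$G_k(x)=-\frac{x^2}{2\eta}-y_{k+1}x,\qquad f=\mathbf 1_{(0,1]},\qquad\mu_0=\delta_{-1},\qquad T=\Big\lfloor\frac1{2\tau}\Big\rfloor.$$
These costs satisfy Assumption 1. Use the record $y_{k+1}=\tau\beta/\eta$ for $1\le k\le T$, with all other entries zero, and put $p_k(\beta)=\mu_k([-1,0])$. We show that $\log p_T$ accumulates the effects of all $T$ measurements.

The first estimate has density proportional to $e^{\beta x}$. For $k\ge1$, the next prior is $p_k\delta_0+(1-p_k)\delta_1$. By Lemma 2, $\mu_{k+1}$ has density proportional to $e^{\beta x+(x-a)_+/\tau}$, where $a\in(-1,1)$ solves
$$F(a,\beta):=\frac{\int_{-1}^ae^{\beta x}dx}{\int_{-1}^1e^{\beta x+(x-a)_+/\tau}dx}=p_k(\beta).\tag{11}$$
The function $F$ is smooth with $\partial_aF>0$. Whenever $a>0$,
$$p_{k+1}=p_k\,\frac{\int_{-1}^0e^{\beta x}dx}{\int_{-1}^ae^{\beta x}dx}.\tag{12}$$

Consider first $\beta=0$. For small $\tau$,
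$$F(1/2,0)=\frac{3/2}{3/2+\tau(e^{1/(2\tau)}-1)}<2^{-T}.$$
Suppose that $k<T$ and $2^{-k}\le p_k\le1/2$. Then (11) gives $a>1/2$, and (12) gives $p_{k+1}=p_k/(1+a)\in[2^{-k-1},1/2]$. Since $p_1=1/2$, these bounds hold at every step. By the implicit function theorem, we may differentiate (11) and (12) at $\beta=0$.

Write $q_k=-\partial_\beta\log p_k(0)$ and $\dot a=\partial_\beta a(0)$. We have $q_1=1/2$. At $\beta=0$,
$$\partial_a\log F=\frac1{1+a}+\frac{1-p_k}\tau\ge\frac1{2\tau},\qquad\partial_\beta\log F=\mathbb E[x\mid x\le a]-\mathbb E[x]\le0,$$
with expectations under $\mu_{k+1}$. If $q_k\ge0$, differentiating (11) therefore gives $\dot a\ge-2\tau q_k$. Differentiating (12) gives
$$q_{k+1}=q_k+\frac a2+\frac{\dot a}{1+a}\ge\Big(1-\frac{4\tau}3\Big)q_k+\frac14.$$
By induction and Bernoulli's inequality,
$$q_T\ge\frac T4\Big(1-\frac{4\tau}3\Big)^T\ge\frac T{12}.$$

The records with parameters $\beta$ and $0$ are at distance $\sqrt T\,\tau|\beta|/\eta$. The max-divergence between their estimates is at least $|\log(p_T(\beta)/p_T(0))|$. Letting $\beta\to0$, we obtain, for small $\tau$,
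$$S_\eta(\tau)\ge\frac{\eta\sqrt T}{12\tau}\ge\frac{\eta}{20}\,\tau^{-3/2}.\qquad∎$$

**Remark 2 (Smooth dynamics).** Theorems 4 and 5 remain true if the suprema are restricted to smooth $f$, with no bound on their Lipschitz constants. Smooth the step functions above in shrinking neighborhoods of their jumps. Neither $\mu_0$ nor any later estimate charges a jump, so Lemma 2 and induction give weak convergence of the estimates. Lower semicontinuity preserves the lower bounds.

## 7 Conclusions

Although the Wasserstein proximal step is nonlinear, its Rényi privacy loss obeys the composition bounds of a Markov chain of Gibbs draws. On compact convex domains and under Assumption 1, one fixed regularization weight therefore makes each $W_2$-MHE estimate purely differentially private, however long the estimator has run. The worst-case sensitivity changes order at $\eta l=1$. It remains open whether the estimates can be coupled causally so that the entire trajectory has a horizon-free Rényi guarantee with constants polynomial in $1/\tau$.

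## References

[1] V. Krishnan and S. Martínez. A probabilistic framework for moving-horizon estimation: Stability and privacy guarantees. arXiv:1812.09672.

[2] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.

[3] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29, 1998.

[4] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[5] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.

[6] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*, 2021.

[7] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[8] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

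[9] A. Mustafi and S. Mukherjee. On the stability of spherical Hellinger–Kantorovich flows and their implications for differential privacy. arXiv:2605.23879.

[10] M. Jacobs, I. Kim, and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.

[11] F. Léger and M. Sylvestre. A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884.

[12] Contractivity of Wasserstein proximal operators under convexity along generalized geodesics. arXiv:2612.21134.

[13] A. Dugar and J. Liang. Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706.

[14] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172, 2023.

[15] C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.

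[16] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory*, 60, 2014.

[17] R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.*, 39, 2002.

[18] J.-D. Benamou, G. Carlier, Q. Mérigot, and É. Oudet. Discretization of functionals involving the Monge–Ampère operator. *Numer. Math.*, 134, 2016.

[19] Q. Mérigot, A. Delalande, and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.
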